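# On the Limits of Generalized Surrogate Duality in Spatial Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-surrogate relaxation replaces the nonlinear constraints of a program by $K$ nonnegative combinations of them. Müller et al. asked how spatial branch and bound would perform with these relaxations, and whether branching could be adapted to them. We determine the worst-case growth of the tree as the tolerance $\epsilon$ tends to zero. We assume a fixed $C^3$ program in $n\ge K+2$ continuous variables, independent active gradients at its optimal solutions, and branching on these variables.

Surrogate bounds alone need $\Theta(\epsilon^{-(n-K-1)/2})$ nodes in the worst case. Combined with a standard second-order convex relaxation, they need $\Theta(\epsilon^{-(n-K-1)/3})$. Under strict complementarity we also find the exact exponent. It has three regimes, and inside the middle one uniform bisection is suboptimal. The lower bounds hold for every variable branching rule, on polynomial programs with only $K+1$ nonlinear constraints. If independence is weakened to the Mangasarian–Fromovitz condition, then for every $K$ and $n\ge4$ some quadratic program needs $\Omega(\epsilon^{-(n-3)/2})$ nodes.

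## 1 Introduction

We study the feasible nonlinear program

$$v^*:=\min_{x\in X}\{c^{\mathsf T}x \mid g(x)\le 0\},\tag{1}$$

where $X\subseteq\mathbb R^n$ is a polytope and $g:\mathbb R^n\to\mathbb R^m$ is of class $C^3$. Integer variables are discussed in Remark 1.

Müller, Muñoz, Gasse, Gleixner, Lodi, and Serrano [1] gave an algorithm that finds the best $K$ aggregations of the constraints. They obtained strong bounds for $K\le3$, but found it essential to keep the solver's linear relaxation in the sub-problem. Their paper closes by asking how a spatial branch-and-bound method built on these bounds would perform, and it suggests designing branching rules for them. We settle the worst-case version of this question, granting the method optimal multipliers at every node for free.

Fix a cube $B_0\supseteq X$. A *box* is a product of closed intervals contained in $B_0$. Its *width* $\delta(B)$ is the length of its longest edge.

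**Definition 1 (Node bound).** For each box $B$, let $R(B)\subseteq X\cap B$ contain the feasible points of $B$. The $K$-surrogate bound of $B$ is

$$S^K_R(B):=\sup_{\Lambda\in\mathbb R^{K\times m}_+}\ \inf\{c^{\mathsf T}x\mid x\in R(B),\ \Lambda g(x)\le0\}.$$

The choice $R(B)=X\cap B$ is called *plain*, and its bound is denoted by $S_X^K(B)$.

**Definition 2 (Refined relaxation).** The *aggregation closure* of $B$ is

$$A(B):=\bigcap_{\lambda\in\mathbb R^m_+}\operatorname{conv}\{x\in X\cap B\mid\lambda^{\mathsf T}g(x)\le0\}.$$

We call $R$ *refined* if there is a constant $\tau$ such that, for all boxes $B$,

$$A(B)\subseteq R(B)\subseteq\{x\in X\cap B\mid g_i(x)\le\tau\,\delta(B)^2\text{ for all }i\}.$$

The right inclusion is the usual second-order accuracy. A tangent plane of each $g_i$, lowered by a Taylor remainder, already achieves it. In particular, $A$ itself is refined.

The left inclusion holds whenever $R$ is obtained by convexifying the graph of $g$ over $X\cap B$ and then imposing $g\le0$. Indeed, over a point of $A(B)$, the fiber of the convex hull of the graph meets every halfspace $\lambda^{\mathsf T}y\le0$ with $\lambda\ge0$. By separation, it meets the nonpositive orthant. Hence McCormick inequalities, RLT products of linear constraints, and semidefinite cuts are all permitted. Some restriction is needed, since the convex hull of the feasible set would solve (1) at the root.

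**Definition 3 (Tree size).** A box is *pruned* if $S^K_R(B)\ge v^*-\epsilon$. Let $T(\epsilon)$ be the least number of leaves in a tree that starts from $B_0$, splits one variable at each inner node, and has only pruned leaves. Let $N(\epsilon)$ be the least number of pruned boxes that cover the optimal solutions.

Clearly $N(\epsilon)\le T(\epsilon)$. A lower bound on $N$ applies to every choice of branching variables and points. It also allows unlimited bound tightening, provided optimal solutions are preserved.

For an optimal solution $x^*$, let $I$ index the active nonlinear constraints, and let $W$ be the common kernel of the active linear constraints. We use two conditions, each imposed at every optimal solution.

- **(LI)** The derivative $Dg_I(x^*)$ maps $W$ onto $\mathbb R^I$. This follows from the usual linear independence constraint qualification.
- **(SC)** The unique $\mu^*$ with $c+Dg_I(x^*)^{\mathsf T}\mu^*\perp W$ is strictly positive. This is strict complementarity.

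**Contribution.** Our main result gives the exact worst-case exponents. We write $t^+=\max\{t,0\}$.

**Theorem 1.** *Let $K\ge1$, $n\ge K+2$, and $d:=n-K-1$.*

| | relaxation | assumptions | exponent $e$ |
|---|---|---|---|
| (a) | plain | (LI), with or without (SC) | $d/2$ |
| (b) | refined | (LI) | $d/3$ |
| (c) | refined | (LI) and (SC) | $\min\{d/3,\ (d+(n-2K)^+)/4\}$ |

*In each row, every instance satisfying the assumptions has $T(\epsilon)=O(\epsilon^{-e})$ as $\epsilon\to0$. Conversely, one such instance, with $m=K+1$ and $X$ a box, has $N(\epsilon)=\Omega(\epsilon^{-e})$ for every relaxation of the stated type. Its constraints are quadratic in (a) and (c), and have degree at most four in (b).*

Written out, the exponent in (c) is

$$e=\begin{cases}(n-K-1)/3,& K\le(2n+1)/5,\\ (2n-3K-1)/4,&(2n+1)/5\le K\le n/2,\\ (n-K-1)/4,&K\ge n/2.\end{cases}$$

The two ingredients of [1] therefore play different roles. In (a) and (b), each further aggregation removes exactly one dimension. The convex relaxation changes the denominator from two to three, although neither ingredient achieves this alone (Remark 2).

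The theorem counts nodes, not running time. Constants may depend on the instance, $B_0$, $K$, and $\tau$, but not on $\epsilon$, the box, or $\Lambda$. We write $\lesssim$ for inequality up to such a constant and $|\cdot|$ for the Euclidean norm.

**Structure.** Section 2 reviews earlier work. Sections 3 and 4 prove the upper and lower bounds. Section 5 shows what happens without (LI), and Section 6 concludes.

## 2 Background

Surrogate constraints go back to Glover [2]. Several simultaneous aggregations were proposed by Greenberg and Pierskalla [3] and by Glover [4], and Karwan and Rardin [5] used surrogate bounds in integer branch and bound. Müller et al. [1] observe that $K=m$ closes the gap, and they reuse root multipliers in the tree, but they do not bound its size.

The link between tree size and accuracy on small boxes is known as the *cluster problem*; see Du and Kearfott [6] and Wechsung, Schaber, and Barton [7]. Kannan and Barton [8, 9] extended this analysis to constrained problems. They established second-order convergence at KKT points for relaxation-based and Lagrangian bounds. For minimization over a box, third-order methods are known; see Dym [10] and the references there.

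The closest precursor of our upper bounds is the work of Domes and Neumaier [11]. They combine a constraint aggregated by approximate Lagrange multipliers with linear relaxations to reduce clustering. The idea that this combination helps is theirs. The multiplier function in Lemma 2 follows the pattern of differentiable exact penalties, as in Glad and Polak [12].

Aggregation closures were studied by Bodur et al. [13] for integer programs, and aggregations of quadratic inequalities by Dey, Muñoz, and Serrano [14]. Counting boxes by volume is a standard technique. We know of no earlier tree-size bounds for spatial branch and bound in terms of $K$.

## 3 Surrogate duality on small boxes

We assume (LI) throughout this section.

### 3.1 Local coordinates

Fix an optimal $x^*$ and let $a=|I|$. Choose a subspace $E\subseteq W$ that $Dg_I(x^*)$ maps bijectively onto $\mathbb R^I$, and a linear map $P:\mathbb R^n\to\mathbb R^{n-a}$ with kernel $E$. Then

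$$(u,z)=(g_I(x),\,P(x-x^*))$$

is a $C^3$ coordinate system near $x^*$. Put $\varphi(u,z):=c^{\mathsf T}x-v^*$, and note that $-\nabla_u\varphi(0,0)=\mu^*$.

A *chart* is a neighborhood $U$ of $x^*$ on which $(u,z)$ ranges over an open cube centered at the origin. We choose it small enough that:

- the coordinate map and its inverse have bounded derivatives up to order three;
- all linear and nonlinear constraints inactive at $x^*$ remain inactive;
- a fixed set of $a$ columns of $Dg_I$ has a bounded inverse;
- if (SC) is assumed, the entries of $-\nabla_u\varphi$ exceed a positive constant.

Points with the same $z$ differ by an element of $W$. So if $(u,z)$ is a point of $X\cap U$, every point $(u',z)$ of the chart with $u'\le0$ is feasible, and

$$\varphi(u',z)\ge0.\tag{2}$$

Call a box *critical* if $S^K_R(B)<v^*$.

**Lemma 1.** *There are finitely many charts and a $\delta_0>0$ such that every critical box $B$ of width at most $\delta_0$ lies in one of these charts. No $g_i$ is positive throughout $B$, and at least $K+1$ of the $g_i$, $i\in I$, have a zero in $B$. A grid of mesh $\delta\le\delta_0$ has $O(\delta^{-d})$ critical cubes.*

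*Proof.* The charts cover $B_0$ together with the open sets $\mathbb R^n\setminus X$, $\{c^{\mathsf T}x>v^*\}$, and $\{g_i>0\}$. Take a finite subcover, and choose $\delta_0$ so that every box of width at most $\delta_0$ lies in one of its members. A box contained in a set of the last three kinds is not critical. This proves the first two claims.

Each $g_i$ without a zero in $B$ is now negative on $B$. If at most $K$ constraints had a zero there, keeping them as the $K$ aggregations would enforce feasibility, and $B$ would not be critical.

Thus a critical cube lies in a region where $K+1$ of the coordinates $u_i$ are $O(\delta)$ in absolute value. These regions have total volume $O(\delta^{K+1})$, so they contain $O(\delta^{K+1-n})$ grid cubes. ∎

### 3.2 One aggregation

**Lemma 2.** *On each chart there is a function $\lambda:U\to\mathbb R^I_+$, Lipschitz in $(u,z)$, such that $\varphi(u,z)+\lambda(x)^{\mathsf T}u\ge0$ on $X\cap U$.*

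*Proof.* Let $2C_0$ bound the norm of the Hessian of $\varphi$. Set

$$\nu:=-\nabla_u\varphi(u,z)+C_0u,\qquad\lambda_i:=\nu_i^+.$$

Let $J=\{i\in I\mid u_i>0\text{ or }\nu_i\ge0\}$, and obtain $u'$ from $u$ by setting the entries in $J$ to zero. Then $u'\le0$, so (2) and Taylor's theorem give

$$0\le\varphi(u',z)\le\varphi(u,z)+\sum_{i\in J}\nu_iu_i.$$

For $i\in J$ we have $\nu_iu_i\le\nu_i^+u_i$. For $i\notin J$ we have $\nu_i^+=0$. ∎

**Proposition 1.** *A box of width $\delta\le\delta_0$ has bound at least $v^*-O(\delta^2)$ if $R$ is plain, and at least $v^*-O(\delta^3)$ if $R$ is refined.*

*Proof.* We may assume that $B$ is critical, so it lies in a chart. Aggregate the constraints in $I$ with the componentwise minimum $\lambda^B_i:=\min_{x\in B}\lambda_i(x)$. On $B$ we have $0\le\lambda_i(x)-\lambda_i^B\lesssim\delta$. If $x\in R(B)$ satisfies $(\lambda^B)^{\mathsf T}u\le0$, Lemma 2 gives

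$$v^*-c^{\mathsf T}x\le(\lambda(x)-\lambda^B)^{\mathsf T}u\lesssim\delta\max_iu_i^+.$$

Each $g_i$ is nonpositive somewhere in $B$, so $u_i^+\lesssim\delta$. If $R$ is refined, then $u_i^+\le\tau\delta^2$. ∎

### 3.3 Several aggregations

Under (SC), $K$ aggregations can follow the variation of the multiplier in $K-1$ directions. It then pays to make the box thin in the remaining directions.

**Proposition 2.** *Assume (SC), and let $R$ be refined. Let $B$ lie in a chart and have width at most $\delta$, where $\delta$ is sufficiently small. Put $Z:=\{x\in R(B)\mid c^{\mathsf T}x<v^*\}$.*

1. *Every $x\in Z$ satisfies $|g_I(x)|\lesssim\delta^2$.*
2. *There is a set $J$ of $\min\{n,a+K-1\}$ coordinates, depending only on the chart, with the following property. If the edges of $B$ outside $J$ have length at most $\delta^2$, then $S^K_R(B)\ge v^*-O(\delta^4)$.*

*Proof.* For $x\in Z$, inequality (2) and the mean value theorem give

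$$0<\varphi(0,z)-\varphi(u,z)=\bar\mu^{\mathsf T}u,$$

where the entries of $\bar\mu$ lie between two positive constants. Since $u_i\le\tau\delta^2$ for all $i$, we get $|u|\lesssim\delta^2$. This proves part 1.

Define $\mu(x):=-\nabla_u\varphi(0,z)$, which has bounded second derivatives. By (2) and Taylor's theorem,

$$v^*-c^{\mathsf T}x\le\mu(x)^{\mathsf T}u+O(\delta^4)\qquad\text{for }x\in Z.\tag{3}$$

Choose $J$ to contain the $a$ distinguished columns of the chart. If $Z$ is empty there is nothing to prove. Otherwise fix $x^0\in Z$ and let

$$V:=\{h\mid Dg_I(x^0)h=0,\ h_j=0\text{ for }j\notin J\}.$$

This space has dimension $|J|-a\le K-1$.

For $x\in Z$, the vector $h=x-x^0$ satisfies $|Dg_I(x^0)h|\lesssim\delta^2$ by part 1. Set its entries outside $J$ to zero, and then correct the distinguished entries. This shows that $h$ is within $O(\delta^2)$ of $V$. Hence $\mu(x)$ is within $O(\delta^2)$ of a point $\hat\mu(x)$ in the affine space $\mu(x^0)+D\mu(x^0)V$, and $|\hat\mu(x)-\mu(x^0)|\lesssim\delta$.

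Enclose all the points $\hat\mu(x)$ in a simplex of diameter $O(\delta)$ within that affine space. It has at most $K$ vertices, and they are positive vectors for small $\delta$. Use them as the aggregations. Any $x\in Z$ that satisfies these aggregations has $\hat\mu(x)^{\mathsf T}u\le0$. Therefore $\mu(x)^{\mathsf T}u\lesssim\delta^4$, and (3) completes the proof. ∎

*Proof of the upper bounds in Theorem 1.* Apply *uniform bisection*: starting from $B_0$, split each unpruned cube into $2^n$ equal cubes. By Lemma 1, $O(\delta^{-d})$ cubes of width $\delta$ are split. By Proposition 1, splitting stops at width of order $\epsilon^{1/2}$ in the plain case and $\epsilon^{1/3}$ in the refined case. Summing the geometric series proves (a), (b), and the first term in (c).

For the second term, stop bisecting when $\delta$ is a sufficiently small multiple of $\epsilon^{1/4}$. Each remaining unpruned cube lies in a chart with $a\ge K+1$ and has $Z\ne\emptyset$. By part 1 of Proposition 2, it lies in the region $|u|\lesssim\delta$. The chart therefore contains $O(\delta^{-(n-a)})$ such cubes.

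Cut each of them into $O(\delta^{-(n-a-K+1)^+})$ boxes of the shape required in part 2. All these boxes are pruned. Since $n-a\le d$ and $d-K+1=n-2K$, the tree has $O(\delta^{-d-(n-2K)^+})$ leaves. ∎

**Remark 1.** The same argument gives $O(\log(1/\epsilon))$ leaves for $K=n-1$, and a bounded number for $K\ge n$. Bounded integer variables can be enumerated first, at the cost of a constant factor. Then $n$, (LI), and (SC) refer to the continuous variables.

## 4 Lower bounds for every branching rule

The optimal solutions of our instances fill a subspace in general position with respect to the axes. We show that a pruned box of any shape covers little of this subspace.

### 4.1 Boxes and a subspace

Define the linear forms $\ell_i(x):=\sum_{j=1}^nj^ix_j$. By the Vandermonde determinant, $(\ell_0,\dots,\ell_{k-1})$ is bijective on every coordinate subspace $\mathbb R^J$ with $|J|=k$.

Fix $q<n$, and put $w:=(w_0,\dots,w_{q-1}):=(\ell_0,\dots,\ell_{q-1})$ and $M:=\ker w$. For $|J|=q$, let $L_J:\mathbb R^q\to\mathbb R^J$ be the inverse of $w$. Any $n-q$ of the coordinates parametrize $M$. Let

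$$X:=\rho\,\big([-1,1]^{n-q}\times[-\sigma,\sigma]^q\big).$$

We first choose $\sigma$ so large that the last $q$ bounds are inactive on $M\cap X$. We then take $\rho>0$ small, and in particular $\operatorname{diam}X\le1$. Below, $\operatorname{vol}$ denotes volume in $M$.

A box contained in $X$ is *centered* if its center lies in $M$. We denote its half-widths, in sorted order, by $\beta_1\ge\dots\ge\beta_n$.

**Lemma 3.** *Every box $B$ with $\operatorname{vol}(B\cap X\cap M)>0$ contains a centered box such that*

$$\operatorname{vol}(B\cap X\cap M)\lesssim\beta_{q+1}\cdots\beta_n.$$

*Proof.* For each $j$, pick a minimizer and a maximizer of $x_j$ on $B\cap X\cap M$, and let $r_j$ be the difference between their values. The average of these $2n$ points lies in $M$. Its $j$-th coordinate is at least $r_j/(2n)$ away from both extremes. So the box with this center and half-widths $r_j/(2n)$ lies in $B\cap X$. Projecting onto the $n-q$ coordinates with the smallest $r_j$ gives the volume bound. ∎

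Both $S_X^K$ and $S_A^K$ can only increase when a box shrinks, and $S_R^K\le S_A^K$ for every refined $R$. It thus suffices to estimate these two bounds on centered boxes.

Given a centered box $B$ with center $p^0$, write $\delta:=\beta_q$ from now on. Let $L:=L_J$, where $J$ indexes its $q$ longest edges. Let $H$ be the intersection of $M$ with the concentric box of half the size. For a constant $\gamma_0>0$,

$$p+Ly\in B\quad\text{and}\quad w(p+Ly)=y\qquad\text{for all }p\in H,\ |y|\le\gamma_0\delta.\tag{4}$$

### 4.2 The instances

Let $q=K+1$. Both instances minimize $w_0$ over $X$ subject to $g_0,\dots,g_K\le0$, where

$$g_i:=w_i-|w|^2\qquad(i=1,\dots,K).$$

**Example 1.** Let $z_i:=\theta\ell_{K+i}$ for $i=1,\dots,K$, with $\theta>0$ so small that $|z(L_Jy)|\le|y|/2$ for all $J$ and $y$. Set

$$g_0:=-w_0-\sum_{i=1}^K(1+z_i)w_i-|w|^2.$$

**Example 2.** For $K\ge2$, let $\psi(u):=\big(\sum_{i=1}^Ku_i\big)^2-\sum_{i=1}^Ku_i^2$. Set

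$$g_0:=-w_0-w_0^2+\psi(g_1,\dots,g_K)+|w|^4.$$

**Lemma 4.** *For sufficiently small $\rho$, both examples have the following properties.*

1. *On $X$ we have $|w|\lesssim|g|\lesssim|w|$, and each $Dg(x)L_J$ has a bounded inverse.*
2. *There is a two-dimensional subspace $V\subseteq\mathbb R^q$ such that, for all $h\in V$ and all $J$, the second derivative of every $g_i$ along $L_Jh$ is at most $-|h|^2$ on $X$.*
3. *We have $v^*=0$, the optimal set is $M\cap X$, and (LI) holds. Example 1 also satisfies (SC).*

*Proof.* In both examples, $g=Gw+O(\rho|w|)$ and $Dg(x)L_J=G+O(\rho)$, where $G$ is triangular with diagonal $(-1,1,\dots,1)$. This gives part 1.

For $i\ge1$, the second derivative in part 2 is $-2|h|^2$. For $g_0$ in Example 1 it is $-2\sum_iz_i(L_Jh)h_i-2|h|^2\le-|h|^2$, for every $h$. In Example 2, take $V\subseteq\{h\mid h_1+\dots+h_K=0\}$. The second derivative of $g_0$ at the origin is then $-2h_0^2+2\psi(h)=-2|h|^2$, and continuity gives part 2.

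In Example 1, put $\mu(x):=(1,1+z_1,\dots,1+z_K)$. Its entries lie in $[1/2,3/2]$ for small $\rho$, and

$$w_0=-\mu(x)^{\mathsf T}g(x)-\|\mu(x)\|_1|w|^2.$$

By part 1, feasible points satisfy $w_0\gtrsim|w|$ when $\rho$ is small. Differentiating the identity at a point of $M$ shows that the multiplier there is $\mu(x)>0$.

In Example 2, $\psi$ is nonnegative on nonpositive vectors. Feasible points therefore satisfy $w_0(1+w_0)\ge|w|^4$, so $w_0>0$ unless $w=0$.

In both cases $g$ vanishes on $M$, which identifies the optimal set. At optimal points, $W$ contains the last $q$ coordinate directions, so (LI) follows from part 1. ∎

The next lemma shows that the aggregation closure cannot detect violations below a constant multiple of $\delta^2$.

**Lemma 5.** *In both examples there is a $\gamma>0$ with the following property. For every centered box $B$, every $p\in H$, and every $u\in\mathbb R^q$ with $|u|\le\gamma\delta$, there is a point $x=p+Ly\in B$ with $g(x)=u$. If also $\max_iu_i\le\gamma\delta^2$, then $x\in A(B)$.*

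*Proof.* The maps $y\mapsto g(p+Ly)$ vanish at zero. Their derivatives there have uniformly bounded inverses, and their second derivatives are uniformly bounded on the unit ball. For small $\gamma$, the inverse function theorem gives a solution with $|y|\lesssim|u|$, and hence with $|y|\le r:=\gamma_0\delta/2$.

Let $\lambda\ge0$ with $\|\lambda\|_1=1$. Since $\dim V=2$, some unit vector $h\in V$ satisfies $\lambda^{\mathsf T}Dg(x)Lh=0$. The points $x\pm rLh$ lie in $B$ by (4). Part 2 of Lemma 4 gives

$$\lambda^{\mathsf T}g(x\pm rLh)\le\gamma\delta^2-r^2/2\le0$$

when $\gamma\le\gamma_0^2/8$. So $x$ is the midpoint of two points satisfying this aggregation. As $\lambda$ was arbitrary, $x\in A(B)$. ∎

### 4.3 The gap on a box

**Proposition 3.** *Let $B$ be centered and $\delta=\beta_{K+1}$. In Example 1,*

$$-S_X^K(B)\gtrsim\delta^2,\qquad-S_A^K(B)\gtrsim\delta^4,$$

*and if $n\ge2K+1$, also $-S_A^K(B)\gtrsim\delta^2\beta_{2K+1}$. In Example 2, $-S_A^K(B)\gtrsim\delta^3$.*

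*Proof.* Fix $\Lambda\in\mathbb R_+^{K\times(K+1)}$ and a unit vector $v=(v_0,v')$ in its kernel. In each case we find a point with $\Lambda g(x)\le0$ and sufficiently negative objective value.

*Example 1.* Let $p\in H$ and $0\le s\le\gamma\delta$. Apply Lemma 5 to $u=\pm sv$, choosing the sign so that $\mu(p)^{\mathsf T}u\ge0$. The resulting point $x=p+Ly$ has $\Lambda g(x)=0$. Expanding $\mu(p)^{\mathsf T}g(x)$ gives

$$\begin{aligned}w_0(x)&=-\mu(p)^{\mathsf T}u-\sum_{i=1}^Kz_i(Ly)y_i-\|\mu(p)\|_1|y|^2\\&\le-s\,|\mu(p)^{\mathsf T}v|-|y|^2/2.\end{aligned}\tag{5}$$

Here $|y|\gtrsim s$ by Lemma 4. Taking $s=\gamma\delta$ proves the first estimate. Taking $s=\gamma\delta^2$ puts $x$ in $A(B)$ and proves the second.

Now let $n\ge2K+1$ and $\eta:=\beta_{2K+1}$. The map $(w,z)$ is bijective on the coordinates of the $2K+1$ longest edges. So as $p$ ranges over $H$, the vector $z(p)$ covers a ball of radius $\Omega(\eta)$ around $z(p^0)$. Consequently,

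$$\max_{p\in H}|\mu(p)^{\mathsf T}v|\gtrsim|\mu(p^0)^{\mathsf T}v|+\eta|v'|\gtrsim\eta.$$

The last step uses $\eta\le1$ and $1\le|v_0|+|v'|\lesssim|\mu(p^0)^{\mathsf T}v|+|v'|$. With a maximizing $p$ and $s=\gamma\delta^2$, inequality (5) proves the third estimate.

*Example 2.* For $0<t\le\delta$, put $r=\gamma t/2$ and $s=\gamma t^2/2$. Consider the vectors

$$u^0=\pm sv,\qquad u^j=-re_j\pm sv\quad(j=1,\dots,K).$$

Since $\Lambda\ge0$, all of them satisfy $\Lambda u^j\le0$. By Lemma 5, each equals $g(x)$ for some $x\in A(B)$. At that point $|w|\lesssim t$, and the definition of $g_0$ gives

$$w_0\le w_0+w_0^2=\psi(u^j)-u^j_0+|w|^4=\mp s\,m_j+O(t^4),$$

where

$$m_0=v_0,\qquad m_j=v_0+2r\sum_{1\le i\le K,\ i\ne j}v_i.$$

The differences $m_j-m_0$ are the entries of $2r(\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id})v'$. This matrix is invertible for $K\ge2$, so $\max_j|m_j|\gtrsim r$. The best index and sign therefore give $w_0\le-\Omega(t^3)+O(t^4)$. Taking $t$ to be a small constant multiple of $\delta$ proves the claim. ∎

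### 4.4 Counting boxes

*Proof of the lower bounds in Theorem 1.* The optimal set $M\cap X$ has positive $d$-dimensional volume. It suffices to show that a pruned box covers volume $O(\epsilon^e)$. Pass to the centered box of Lemma 3. The covered volume is $O(\delta^d)$, and the bound $S^K_X$ in the plain case, or $S^K_A$ in the refined case, is at least $-\epsilon$ on this box.

For (a), Example 1 gives $\delta^2\lesssim\epsilon$. For (b) with $K\ge2$, Example 2 gives $\delta^3\lesssim\epsilon$. For (c) with $n\le2K$, Example 1 gives $\delta^4\lesssim\epsilon$. This settles those cases.

For (c) with $n\ge2K+1$, use Example 1. Put $k=K-1$, $b=n-2K$, and $\eta=\beta_{2K+1}$, so that $k+b=d$. Lemma 3 bounds the volume by $O(\delta^k\eta^b)$, and Proposition 3 gives

$$\delta^4\lesssim\epsilon,\qquad\eta^3\le\delta^2\eta\lesssim\epsilon.$$

If $k\le2b$, then

$$\delta^k\eta^b=(\delta^2\eta)^{k/2}\,\eta^{b-k/2}\lesssim\epsilon^{d/3}.$$

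If $k>2b$, then

$$\delta^k\eta^b=(\delta^2\eta)^b\,\delta^{k-2b}\lesssim\epsilon^{(d+b)/4}.$$

This proves (c). For $K=1$ the first case applies, which also completes (b). ∎

The thin boxes of Section 3.3 give a real advantage over bisection.

**Corollary 1.** *Let $(2n+1)/5<K<n/2$, and let $R$ be refined. On Example 1, uniform bisection produces $\Theta(\epsilon^{-(n-K-1)/3})$ leaves, whereas $T(\epsilon)=\Theta(\epsilon^{-(2n-3K-1)/4})$ is of smaller order.*

*Proof.* Only the lower bound for bisection remains. Consider a bisection grid of small mesh $D$. No coordinate is constant on $M$. Hence, for a small constant $\kappa$, at least half of the volume of $M\cap X$ lies at distance at least $\kappa D$ from all grid hyperplanes and facets of $X$.

It follows that $\Omega(D^{-d})$ grid cubes contain a centered cube of half-width $\kappa D$. By Proposition 3, these cubes and their ancestors have bound at most $-\Omega(D^3)$. None of them is pruned when $D$ is a sufficiently large multiple of $\epsilon^{1/3}$. ∎

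For example, $n=9$ and $K=4$ give the exponents $4/3$ and $5/4$.

**Remark 2.** Aggregation is essential for the improvement from $d/2$ to $d/3$. Suppose that in Example 1 we impose $A(B)$ together with at most $K$ of the original constraints. We may then take $v=e_i$ for an omitted constraint, and (5) gives a gap of $\Omega(\delta^2)$. So the refined relaxation, alone or with $K$ unaggregated constraints, needs $\Omega(\epsilon^{-d/2})$ boxes, just as the plain surrogate bound does.

## 5 Dependent constraints

Without (LI), the exponent need not decrease with $K$.

**Theorem 2.** *For every $K\ge1$ and $n\ge4$, there is an instance with $K+2$ quadratic constraints that satisfies the Mangasarian–Fromovitz condition at all optimal solutions and has $N(\epsilon)=\Omega(\epsilon^{-(n-3)/2})$ for every plain or refined relaxation.*

*Proof.* Use Section 4.1 with $q=3$, and write $\xi=w_1+\mathrm iw_2\in\mathbb C$. Let $m=K+2$ and $\omega=e^{2\pi\mathrm i/m}$. Choose $\kappa$ with

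$$\kappa_0:=\max\{0,\cos(\pi/K)\}<\kappa<\cos(\pi/m).$$

Minimize $w_0$ over $X$ subject to

$$g_j:=\operatorname{Re}(\omega^j\xi^2)-\kappa|\xi|^2-w_0\le0\qquad(j=1,\dots,m).$$

Feasibility implies $w_0\ge(\cos(\pi/m)-\kappa)|\xi|^2$. Thus $v^*=0$, and the optimal set is $M\cap X$. At an optimal point, we can use the last three coordinates to increase $w_0$ while fixing $\xi$. This strictly decreases every $g_j$. Adding a small direction into the interior of $X$ gives the Mangasarian–Fromovitz condition.

Every aggregation with $\|\lambda\|_1=1$ has the form

$$f_\alpha(w)=\operatorname{Re}(\alpha\xi^2)-\kappa|\xi|^2-w_0,\qquad|\alpha|\le1.$$

Given $\alpha_1,\dots,\alpha_K$, choose a unit complex number $\zeta$ at angle at least $\pi/K$ from every nonzero $\bar\alpha_k$. Then $\operatorname{Re}(\alpha_k\zeta)\le\kappa_0$ for all $k$. Define $y=(y_0,\xi)$ by $\xi^2=r^2\zeta$ and $y_0=-(\kappa-\kappa_0)r^2$. It satisfies all $K$ aggregations, and $f_\alpha(y)\le r^2$ for every $|\alpha|\le1$.

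For any such $\alpha$, choose a unit $h\in\mathbb C$ with $\operatorname{Re}(\alpha h^2)\le0$. Then choose $h_0=O(r)$ so that the derivative of $f_\alpha$ at $y$ along $(h_0,h)$ vanishes. With $s=r/\sqrt\kappa$,

$$f_\alpha\big(y\pm s(h_0,h)\big)\le r^2-\kappa s^2=0.$$

Let $B$ be centered, and take $r$ to be a small constant multiple of $\delta=\beta_3$. By (4), the points $p^0+L(y\pm s(h_0,h))$ lie in $B$. Hence $p^0+Ly\in A(B)$, and $-S_A^K(B)\gtrsim\delta^2$. By Lemma 3, each pruned box covers volume $O(\epsilon^{(n-3)/2})$ of the optimal set. ∎

## 6 Conclusion

For $C^3$ programs satisfying (LI), we have determined the worst-case exponents of surrogate-based spatial branch and bound with variable branching. No improvement in multiplier search or in the branching rule can lower them. The gap between the plain and refined exponents is an asymptotic counterpart of the observation in [1] that the solver's relaxation should stay in the sub-problem.

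Two questions remain. First, our lower bounds use the oblique position of the optimal set, so they do not cover branching on general hyperplanes or auxiliary variables. The exponents for those models are open. Second, Definition 2 permits one round of convexified aggregations on each box. We do not know how the exponents change when this operation is repeated over the already tightened region.
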